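\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Design of stepped wedge cluster randomized trials that estimate long-term effects with the least delay of treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stepped wedge trials are often chosen so that no cluster is denied the treatment, but they estimate long-term effects poorly when the effect varies with exposure time. The obvious remedy, a control arm kept for as long as the exposure of interest, defeats the purpose of the design. We determine how much treatment must be withheld. Suppose that $I$ clusters wait for a total of $B$ cluster-periods, that the residual variance of a cluster-period mean is $\sigma^2$, and that the time trend and the effect curve are unrestricted. We show that the minimax mean squared error for the effect at exposure time $S$, over all designs and estimators, is asymptotic to $\sigma^2/I+\sigma^2(\log S)^2/(\pi^2B)$ as $S$, $I$ and $B/S$ grow. The necessary delay therefore grows only as the squared logarithm of the horizon. The bound is attained, for the entire effect curve and every intraclass correlation, by a ``harmonic'' design in which the number of clusters still waiting after $k$ periods falls like $1/k$. For each finite $S$ we determine the smallest product of delay and variance to within 22\%, in terms of Landau's constants. We also extend the asymptotic result to serial correlation, and show that one harmonic design serves every estimand at a logarithmic cost in delay.
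\end{abstract}

\section{Introduction}

In a cluster randomized trial, whole clinics, schools or communities are assigned to a study condition together. The stepped wedge design randomizes the time at which each cluster begins the treatment, and a cluster that has begun never returns to control \cite{hussey}. A common reason for choosing this design is that every cluster is eventually treated. Clusters are still made to wait, however. When the treatment is expected to help, this waiting is the ethical cost of the trial.

The effect of a treatment may change with \emph{exposure time}, the time since a cluster began it. Decision makers then often want to know the effect after a long exposure, say $S$ periods. The direct way to learn it is to keep a control group untreated for $S$ periods, so one might expect the necessary waiting to be proportional to $S$. We show that it is proportional to $(\log S)^2$, and we find the constant.

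Kenny et al.\ \cite{kenny} showed that a model assuming an immediate treatment effect (the IT model) can get even the sign of a time-varying effect wrong. They studied the exposure time indicator (ETI) model, which leaves the \emph{effect curve} unrestricted, and defined the time-averaged treatment effect (TATE) and the long-term treatment effect (LTE) as summaries of that curve. They judged ETI estimation of the LTE to be often impractical, and examined extra time points and assumptions on the shape of the curve as remedies.

Hughes et al.\ \cite{hughes} gave a variance formula for ETI estimators in a given design. Kenny et al.\ \cite{kenny25} used it to compare designs numerically and found that stepped wedge and staircase trials have far less power for long-term than for short-term effects. Halkiewicz and Alexeev \cite{halk} considered wedges with a wait-list sequence, which supplies concurrent controls in the last period.

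Lawrie et al.\ \cite{lawrie} and Girling and Hemming \cite{girling} derived optimal designs for an immediate effect, and Hooper and Girling \cite{hooper} studied that problem with a cost for each cluster-period measured. Xiong et al.\ \cite{xiong} optimized staggered rollouts with lagged effects. Basse et al.\ \cite{basse} found minimax designs for habituation effects without an outcome model. These criteria do not charge for withheld treatment. On the analysis side, Bell\'ego et al.\ \cite{bellego} estimated long-term effects by adding up short-term contrasts.

Our proofs borrow from other fields. The lower bound uses the extremal function in Landau's problem on partial sums of bounded power series \cite{landau}. The dyadic and square-root decompositions of a cumulative sum, which we use to construct designs, are known from differentially private counting \cite{dwork,fhu}. We also use the IMS localization identity \cite{cfks} and the view of a design as a network of pairwise comparisons \cite{tjur}.

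To our knowledge, three questions have remained open. First, how precisely can a long-term effect be estimated for a given amount of withheld treatment? Second, which design attains this limit? Third, does each estimand need its own design?

Section 2 answers the first question for every horizon and shows that the usual designs fall short by a power of $S$. Section 3 introduces the harmonic design and answers the other two. Section 4 evaluates the bounds numerically, and section 5 discusses their scope. Appendix A treats serial correlation, and Appendix B contains the proofs.

\section{Behavior of the variance under a limit on delay}\label{sec_limit}

Suppose that $I$ clusters are measured at $r\ge1$ baseline time points $t=1-r,\dots,0$ and at follow-up time points $t=1,\dots,T$. The treatment becomes available at $t=1$. Cluster $i$ is assigned a \emph{delay} $a_i\in\{0,\dots,T\}$ and is treated at all times $t>a_i$. A cluster with $a_i=T$ starts just after the last measurement. The \emph{total delay} $B=\sum_ia_i$ counts the cluster-periods of withheld treatment, and $W=B/I$ is the \emph{mean delay}. We write the ETI model for the cluster-period means as
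\begin{equation}\label{model}
Y_{it}=\beta_t+\delta(t-a_i)+\alpha_i+e_{it},\qquad \delta(s)=0\text{ for }s\le0.
\end{equation}
The time trend $\beta$ and the effect curve $\delta$ are otherwise arbitrary. The terms $\alpha_i\sim N(0,\tau^2)$ and $e_{it}\sim N(0,\sigma^2)$ are independent. A random cluster-by-time effect can be absorbed in $e_{it}$, so (\ref{model}) covers exchangeable and nested exchangeable correlation with equal cluster-period sizes.

Our main estimand is $\delta(S)$, the point treatment effect at a horizon $S$. It is the LTE if the curve is flat from $S$ onward, although we do not assume this. The standard stepped wedge has $r=1$, $T=S$ and equally many clusters at each delay $0,\dots,S-1$.

Let $\hat\delta$ denote the weighted least squares estimator. By standard linear model theory, a linear estimand $\ell(\delta)$ is estimated with variance
\begin{equation}\label{info}
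\sigma^2\sup_\delta\frac{\ell(\delta)^2}{\cI(\delta)},\qquad
\cI(\delta)=\min_{\alpha,\beta}\Big\{\sum_{i,t}\big(\delta(t-a_i)-\beta_t-\alpha_i\big)^2+\frac{\sigma^2}{\tau^2}\sum_i\alpha_i^2\Big\},
\end{equation}
where $\alpha=0$ if $\tau=0$. We call $\cI$ the information of the design. We define the \emph{delay cost} of the design as
\[
\Pi=B\Var\{\hat\delta(S)\}/\sigma^2 .
\]
Replicating a design does not change $\Pi$. To reach variance $V$ by replication, one must withhold $\Pi\sigma^2/V$ cluster-periods of treatment.

Our lower bounds also cover \emph{adaptive} designs, in which the clusters that start at time $t$ are chosen using earlier outcomes. Such a design has budget $B$ if $E\sum_ia_i\le B$ for every $(\delta,\beta)$. Designs are otherwise understood to be fixed in advance. Landau's constants are
\[
G(S)=\sum_{k=0}^{S-1}b_k^2,\qquad b_k=\binom{2k}{k}4^{-k}.
\]
Wallis' inequalities give $1/\{\pi(k+\frac12)\}\le b_k^2\le1/(\pi k)$, so $G(S)\sim(\log S)/\pi$.

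\begin{theorem}\label{thm_finite}
Let $S\ge1$ and $\tau^2\ge0$.
\begin{enumerate}
\item[(a)] In every fixed or adaptive design with budget $B$, every estimator $\tilde\delta$ of $\delta(S)$ satisfies
\[
\sup_{\delta,\beta}E\{\tilde\delta-\delta(S)\}^2\ge\sigma^2G(S)^2/B.
\]
\item[(b)] There is a fixed design in which
\[
\max_{s\le S}\Var\{\hat\delta(s)\}\le\frac{\sigma^2}{B}\,G(S)\Big\{G(S)+\frac{2}{3\pi}\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof} Appendices \ref{p_lower} and \ref{p_finite}. \end{proof}

The smallest delay cost thus lies between $G(S)^2$ and $1.22\,G(S)^2$ at every horizon, and it is asymptotic to $(\log S)^2/\pi^2$. Under the IT model with $\tau=0$, the infimum of the delay cost is $1$. So $G(S)^2$ is essentially the factor by which the necessary delay grows when the assumption of an immediate effect is dropped. Familiar designs pay a much larger factor.

\begin{proposition}\label{prop_usual}
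Let $S\ge2$ and $\tau^2\ge0$. The standard stepped wedge has $\Pi\ge S^2/2$. A parallel design, with all delays in $\{0,T\}$, has $\Pi\ge S$ for every allocation ratio. A wedge with equally many clusters at each delay $0,\dots,Q-1$ has $\Pi\ge\sqrt{2S}$ for every $Q\ge2$, $r$ and $T$.
\end{proposition}
\begin{proof} Appendix \ref{p_usual}. \end{proof}

\section{Methods}

The design in Theorem \ref{thm_finite}(b) economizes only on delay. It uses many undelayed clusters, a long baseline and a long follow-up. After a simple example, we solve the problem for a given number of clusters, with one baseline time point and follow-up only slightly longer than $S$.

\subsection{A doubling design}

Let $\tau=0$ and $T=S=2^k$. Give delay $0$ to $n_*$ clusters and delay $2^j$ to $n_j$ clusters, for $j=0,\dots,k$. Let $Z_j$ be the difference in mean outcome between the undelayed group and group $j$ over the last $2^j$ time points. If $M_j$ is the average of $\delta$ over $(S-2^j,S]$, then $EZ_j=2(M_j-M_{j+1})$ for $j<k$, and $EZ_k=M_k$. Hence
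\[
\tfrac12(Z_0+\dots+Z_{k-1})+Z_k
\]
is unbiased for $M_0=\delta(S)$. Take $n_j2^j=B/(k+2)$ for $j<k$ and $n_k2^k=2B/(k+2)$. Summing squared weights bounds the variance by
\[
\sigma^2\Big\{\frac{3}{2n_*}+\frac{(\log_2S+2)^2}{4B}\Big\}.
\]
Long delays are needed only to estimate long averages of the curve, and a few clusters suffice for that. Finer detail comes from many clusters with short delays. Each of about $\log_2S$ scales receives a similar share of the budget and adds a similar share of the variance, which explains the squared logarithm.

\subsection{The harmonic design}

Choose a number $c>0$ and positive integers $D$ and $m$ with $n=I-2m\ge1$. The \emph{harmonic design} has $r=1$ and $T=S+3D$, and randomizes the clusters to the following delays.
\begin{itemize}
\item The \emph{wedge} consists of $n$ clusters with delays
\[
a_i=\min\{D,\lfloor c(n/i-1)\rfloor\},\qquad i=1,\dots,n.
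\]
For $1\le k\le D$, exactly $\lfloor cn/(c+k)\rfloor$ of them wait at least $k$ periods.
\item The \emph{reserve} consists of $m$ clusters with delay $D$ and $m$ clusters with delay $T$.
\end{itemize}

Let $V^*(I,B,S)$ be the infimum of $\sup_{\delta,\beta}E\{\tilde\delta-\delta(S)\}^2$ over all estimators and all fixed or adaptive designs with $I$ clusters and budget $B$, with any $r$ and $T$.

\begin{theorem}\label{thm_main}
Suppose that $S\to\infty$, $I\to\infty$ and $B/S\to\infty$, at any relative rates. Then, uniformly in $\tau^2$,
\begin{equation}\label{law}
V^*(I,B,S)=\{1+o(1)\}\,\sigma^2\Big\{\frac1I+\frac{(\log S)^2}{\pi^2B}\Big\}.
\end{equation}
Moreover, there are harmonic designs with $I$ clusters, total delay at most $B$ and $T=\{1+o(1)\}S$ in which $\max_{s\le S}\Var\{\hat\delta(s)\}$ has the same asymptotic value.
\end{theorem}
\begin{proof} Appendices \ref{p_lemmas} and \ref{p_main}. \end{proof}

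The first term in (\ref{law}) would remain even if the time trend and the cluster effects were known. The second is the cost of separating the effect curve from the time trend. The design parameters, given in (\ref{params}), do not involve $\sigma^2$ or $\tau^2$. The proof also shows that ordinary least squares with fixed cluster effects attains the bound, so no variance component has to be estimated.

\subsection{Other estimands and analysis models}

A trial may target a TATE instead, or use a restricted model for the curve, such as the IT, flattening or spline models of \cite{kenny}. In each case the variance is given by (\ref{info}), with the supremum taken over the model. An inequality between the information of two designs therefore compares them for all such choices at once.

\begin{theorem}\label{thm_univ}
For each $\eps\in(0,1)$ there is a constant $C$ such that the following holds whenever $IW\ge S$ and $C(1+W)\le\min(I,S)$. Call a design with $I$ clusters \emph{universal} if its information satisfies
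\[
\cI(\delta)\ge(1-\eps)\cI'(\delta)\quad\text{for all $\delta$ and $\tau^2$},
\]
where $\cI'$ is the information of any design with $I$ clusters, follow-up at most $S$ and mean delay at most $W$.
\begin{enumerate}
\item[(a)] Some harmonic design with $T\le(1+\eps)S$ and mean delay at most $CW\log S$ is universal.
\item[(b)] Every universal design has mean delay at least $C^{-1}W\log\{S/(1+W)\}$.
\end{enumerate}
\end{theorem}
\begin{proof} Appendix \ref{p_univ}. \end{proof}

\subsection{Implications for study design}

A standard stepped wedge that reaches exposure time $S$ needs at least $S$ clusters. With that many clusters, solving (\ref{law}) for $B$ gives the following.

\begin{corollary}
Fix $v>1$ and let $S\to\infty$ with $I\ge S$. The smallest mean delay with which each of $\delta(1),\dots,\delta(S)$ can be estimated with worst-case mean squared error at most $v\sigma^2/I$ is asymptotic to
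\[
\frac{(\log S)^2}{\pi^2(v-1)} .
\]
\end{corollary}

A parallel trial with equal arms has variance at least $4\sigma^2/I$ and mean delay at least $S/2$. A harmonic design with the same clusters reaches that variance with mean delay asymptotic to $(\log S)^2/(3\pi^2)$. If its mean delay is allowed to grow a little faster than $(\log S)^2$, its variance is asymptotically $\sigma^2/I$. It is then at least four times as precise as the parallel trial, while withholding a vanishing fraction as much treatment.

\section{Numerical comparison}

Table \ref{tab} evaluates the bounds of section \ref{sec_limit}. The horizons $6$ and $14$ are those of the two trials analyzed in \cite{kenny}. The other two correspond to a year of weekly or daily data. For the same precision, the standard stepped wedge withholds at least six times as much treatment as necessary at $S=6$, and more than two hundred times as much at $S=52$. The table compares delay only, and does not count clusters or measurements.

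\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Design} & $S=6$ & $S=14$ & $S=52$ & $S=365$\\
\hline
Standard stepped wedge & $\ge18$ & $\ge98$ & $\ge1352$ & $\ge66612$\\
Parallel, any allocation & $\ge6$ & $\ge14$ & $\ge52$ & $\ge365$\\
Balanced wedge, any $Q$ and follow-up & $\ge3.4$ & $\ge5.2$ & $\ge10.1$ & $\ge27.0$\\
Infimum over all designs & 2.6--3.0 & 3.6--4.1 & 5.3--5.9 & 8.6--9.3\\
\hline
\end{tabular}
\caption{Bounds on the delay cost $\Pi$, valid for every $\tau^2$ and rounded outward.}\label{tab}
\end{table}

\section{Discussion}

We have determined the trade-off between withheld treatment and precision for a long-term effect. Much of the imprecision of the LTE estimator in stepped wedge trials comes from the even allocation of clusters to start times. It can be removed with no assumption on the shape of the effect curve.

\subsection{Assumptions and limitations}

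As in \cite{kenny}, the effect is assumed to depend on exposure time only. This assumption is what makes the saving possible, since it lets treated clusters serve as comparators for one another. Suppose that an arbitrary function of study time could be added to the effect. The effect at exposure time $S$ and a given time $t\ge S$ could then be separated from $\beta_t$ only through clusters untreated at $t$. There are at most $B/S$ of these, so an unbiased estimator would have variance at least $\sigma^2S/B$.

Theorem \ref{thm_main} is asymptotic, and its error terms may decay slowly. A particular trial should be sized with the exact formula (\ref{info}). Some condition on $B$ is needed, because (\ref{ramp}) below gives $\Var\{\hat\delta(S)\}\ge\sigma^2S/B^2$. Our condition $B/S\to\infty$ permits a reserve whose size grows, however slowly. We have not treated random treatment effects, unequal cluster sizes, nonlinear links, or limits on how many clusters can start together.

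\subsection{Future research directions}

It would be useful to find the optimal variance when $B=O(S)$, and the sharp constant when follow-up must end exactly at $S$. Another question is how the necessary delay moves from $(\log S)^2$ to $S$ as more modification of the effect by study time is allowed.

\section{Conclusions}

When a treatment effect depends on exposure time alone, the delay needed to estimate the effect curve up to a horizon $S$ grows like $(\log S)^2$. A rollout that treats most clusters early and has a harmonic tail attains the sharp constant. No other design or estimator can improve on it to first order.

\appendix

\section{Results under alternative correlation structures}

Suppose now that the errors $e_{it}$ of each cluster form a stationary Gaussian process. Assume that its spectral density $\Phi$ is fixed, known, continuous and strictly positive, normalized so that $\sigma^2=\Var(e_{it})=(2\pi)^{-1}\int_{-\pi}^{\pi}\Phi$. This covers exponential decay. For independent noise of variance $\sigma_0^2$ plus an AR(1) cluster-by-time effect with variance $\gamma^2$ and autocorrelation $\rho$, we have $\Phi(0)=\sigma_0^2+\gamma^2(1+\rho)/(1-\rho)$.

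\begin{theorem}\label{thm_serial}
Under the limits of Theorem \ref{thm_main},
\[
V^*(I,B,S)=\{1+o(1)\}\Big\{\frac{\sigma^2}{I}+\frac{\Phi(0)(\log S)^2}{\pi^2B}\Big\}.
\]
Weighted least squares in harmonic designs with $T=\{1+o(1)\}S$ attains this bound for all $s\le S$, provided the baseline is extended so that $r\to\infty$, however slowly.
\end{theorem}
\begin{proof} Appendix \ref{p_serial}. \end{proof}

\section{Proofs}

We write $\|\cdot\|$ for the $\ell^2$ norm, $*$ for convolution, and $\hat f(\omega)=\sum_sf(s)e^{\ii s\omega}$ for the Fourier transform of a sequence $f$. Constants $C_\eps$ depend only on $\eps$.

Let $\cU$ be the form $\cI$ with $\alpha$ set to zero, and let $\cR$ be the form $\cI$ with the penalty on $\alpha$ removed. Then $\cR\le\cI\le\cU$. The fixed cluster effects estimator has variance (\ref{info}) with $\cR$ in place of $\cI$. Writing $x_t^{ii'}=\delta(t-a_i)-\delta(t-a_{i'})$, we have
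\begin{equation}\label{pairs}
\cU(\delta)=\frac1{2I}\sum_{i,i'}\sum_t(x_t^{ii'})^2,\qquad
\cR(\delta)=\frac1{2I}\sum_{i,i'}\min_\gamma\sum_t(x_t^{ii'}-\gamma)^2 .
\end{equation}
Since $\cR$ is a residual sum of squares, dropping time points cannot increase it, and it is at least the sum of its values over disjoint groups of clusters. Finally, if a vector $x$ of length $p$ has at least $q$ zero entries, then $(\sum_t x_t)^2\le(p-q)\|x\|^2$, and so
\begin{equation}\label{zeros}
\min_\gamma\sum_t(x_t-\gamma)^2\ge\frac qp\,\|x\|^2 .
\end{equation}

\subsection{A lower bound, and proof of Theorem \ref{thm_finite}(a)}\label{p_lower}

\begin{lemma}\label{lem_lower}
Let $1\le d\le S$ and $K\ge1$ be integers, and let $h(z)=\sum_{j<d}h_jz^j$ be a nonzero real polynomial. Put $g=G(\lceil(S-d+1)/(K+d-1)\rceil)$. In any fixed or adaptive design with $I$ clusters and budget $B$, every estimator of $\sum_jh_j\delta(S-j)$ has worst-case mean squared error at least
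\[
\sigma^2\max\Big\{\frac{h(1)^2g^2}{B},\ \frac{\|h\|^2/I+h(1)^2g^2/B}{1+2gd/K}\Big\}.
\]
\end{lemma}

Theorem \ref{thm_finite}(a) is the case $d=K=1$, $h=1$.

\begin{proof}
Put $K'=K+d-1$ and write $S-d=pK'+q$ with $0\le q<K'$, so that $g=G(p+1)$.

We first recall Landau's function. Let $P(z)=\sum_{k\le p}b_kz^k$. The $b_k$ decrease strictly from $b_0=1$, so $1-(1-z)P(z)$ is a convex combination of $z,\dots,z^{p+1}$ with positive weights. In the closed unit disc it equals $1$ only at $z=1$, where $P(1)>0$. Thus $P$ has no zero in the closed disc, and
\[
F(z)=z^pP(1/z)/P(z)=\sum_{k\ge0}F_kz^k
\]
is analytic there, with real coefficients and $|F|=1$ on the circle. In particular $|F_k|\le1$. Since $\sum_k b_kz^k=(1-z)^{-1/2}$, we have $P(z)^2=(1-z)^{-1}+O(z^{p+1})$. Hence $F_0+\dots+F_p$ is the coefficient of $z^p$ in $F(z)P(z)^2=z^pP(1/z)P(z)$, which is $g$.

Define a curve $\lambda$, zero for $s\le0$, by $\sum_s\lambda(s)z^s=z^{q+1}F(z^{K'})/(1-z)$. By Parseval's identity,
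\begin{equation}\label{allpass}
\sum_t\{\lambda(t-a)-\lambda(t)\}^2=\frac1{2\pi}\int_{-\pi}^\pi\Big|\sum_{j<a}e^{\ii j\omega}\Big|^2d\omega=a\qquad(a\ge0).
\end{equation}
The curve jumps by $F_k$ at $q+1+kK'$ and is otherwise constant. It therefore equals $g$ on $[S-d+1,S+K-1]$, and
\begin{equation}\label{flat}
|\lambda(s+a)-\lambda(s)|\le a/K\qquad(S-d<s\le S,\ a\ge0).
\end{equation}

Let $\zeta(S-j)=h_j$ for $0\le j<d$, and let $\zeta=0$ elsewhere. For real $x$ and $y\ge0$, consider the submodel
\[
\delta=\theta(x\lambda+y\zeta),\qquad\beta_t=-\theta x\lambda(t),\qquad\theta\in\mathbb R .
\]
The estimand is $\theta\{xh(1)g+y\|h\|^2\}$, and $Y_{it}=\theta w_{it}+\alpha_i+e_{it}$ with
\[
w_{it}=x\{\lambda(t-a_i)-\lambda(t)\}+y\zeta(t-a_i).
\]
By (\ref{allpass}) and (\ref{flat}), $\sum_tw_{it}^2\le x^2a_i+y^2\|h\|^2+2|x|y\|h\|_1a_i/K$. Thus
\[
E\sum_{i,t}w_{it}^2\le A:=x^2B+y^2\|h\|^2I+2|x|y\|h\|_1B/K .
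\]

Give $\theta$ a $N(0,\varsigma^2)$ prior and reveal the $\alpha_i$ to the analyst. Given past data, the assignment probabilities do not involve $\theta$. The posterior is therefore normal with variance $(\varsigma^{-2}+\sum w_{it}^2/\sigma^2)^{-1}$, also in an adaptive design. By Jensen's inequality, the Bayes risk for $\theta$ is at least $(\varsigma^{-2}+A/\sigma^2)^{-1}$. Letting $\varsigma\to\infty$ bounds the worst-case error for the estimand below by
\[
\sigma^2\{xh(1)g+y\|h\|^2\}^2/A .
\]
Taking $x=1$ and $y=0$ gives the first bound. For the second, take $x=h(1)g/B$ and $y=1/I$, and put $v=\|h\|^2/I+h(1)^2g^2/B$. The expression in braces is then $v$. Since $|h(1)|\le\|h\|_1\le\sqrt d\,\|h\|$, we have $A\le v+2gd\|h\|^2/(IK)\le v(1+2gd/K)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_finite}(b)}\label{p_finite}

The differences $b_{k-1}-b_k=b_k/(2k-1)$ decrease in $k$. For $S\ge2$, continue $b_0,\dots,b_{S-1}$ along its last slope until it reaches zero:
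\[
v_k=b_k\quad(k<S),\qquad v_{S-1+j}=b_{S-1}\Big(1-\frac{j}{2S-3}\Big)_+\quad(j\ge1).
\]
This sequence is nonnegative, convex and finitely supported. Its terms with $k\ge S$ have squares summing to at most $b_{S-1}^2(2S-3)/3$, so
\begin{equation}\label{vnorm}
\|v\|^2<G(S)+2/(3\pi).
\end{equation}
For $S=1$, the sequence $v=(1,0,0,\dots)$ has the same properties.

The autocorrelations $A_j=\sum_{l\ge0}v_lv_{l+j}$, $j\ge0$, are also convex and finitely supported. For $k\ge1$ put $\nu_k=A_{k-1}-2A_k+A_{k+1}\ge0$. The last positive term of $v$ contributes positively to $\nu_1$, so $\nu_1>0$. Summing twice gives the classical representation of a convex sequence as a mixture of triangles,
\[
A_j=\sum_k\nu_k(k-j)_+,\qquad\text{and in particular}\qquad\sum_kk\nu_k=\|v\|^2 .
\]

Let $\mathcal Q_T(\delta)=\sum_k\nu_k\sum_{t=1}^T\{\delta(t)-\delta(t-k)\}^2$ and $\Delta(s)=\delta(s)-\delta(s-1)$. If $\mathcal Q_\infty(\delta)<\infty$, then $\Delta\in\ell^2$ and
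\[
\mathcal Q_\infty(\delta)=\sum_{s,s'}\Delta(s)\Delta(s')\sum_k\nu_k(k-|s-s'|)_+=\|v*\Delta\|^2 .
\]
The first $S$ terms of $b*v$ equal $1$, so $\delta(s)=\sum_{k<s}b_k(v*\Delta)(s-k)$ for $1\le s\le S$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{qinf}
\delta(s)^2\le G(S)\,\mathcal Q_\infty(\delta)\qquad(s\le S).
\end{equation}

The numbers $\inf\{\mathcal Q_T(\delta):\delta(s)=1\}$ increase with $T$, and their limit is at least $1/G(S)$. If not, there are curves $\delta_T$ with $\delta_T(s)=1$ and $\mathcal Q_T(\delta_T)\le q<1/G(S)$. Since $\nu_1>0$, their increments up to time $T$ are bounded, so a subsequence converges pointwise. The limit has $\delta(s)=1$ and $\mathcal Q_\infty(\delta)\le q$, contradicting (\ref{qinf}).

Now give delay $k$ to $\lceil N\nu_k\rceil$ clusters for each $k\ge1$, and delay $0$ to $n_*$ clusters. Keep only the pairs in (\ref{pairs}) that contain an undelayed cluster, and apply (\ref{zeros}) with the $r$ baseline zeros. This gives
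\[
\cR(\delta)\ge\frac{n_*}{I}\,\frac{r}{r+T}\,N\mathcal Q_T(\delta).
\]
Also $B/N\to\|v\|^2$ as $N\to\infty$. Taking $T$ and $N$ large, and then $n_*$ and $r$ large, makes $B\max_{s\le S}\Var\{\hat\delta(s)\}/\sigma^2$ smaller than any given number exceeding $G(S)\|v\|^2$. The result follows from (\ref{vnorm}). \qed

\subsection{Proof of Proposition \ref{prop_usual}}\label{p_usual}

Any curve with $\delta(S)=1$ gives $\Pi\ge B/\cU(\delta)$. For the indicator of $s=S$ we have $\cU=\sum_tn_t(1-n_t/I)$, where $n_t$ clusters have exposure time $S$ at time $t\le T$.

In the standard wedge, $\cU=I(S-1)/S^2$ and $B=I(S-1)/2$. In a parallel design with $I_0$ controls, $\cU\le I_0$, and $B=I_0T\ge I_0S$ whenever $\delta(S)$ is estimable. These give the first two bounds.

In the wedge with $Q$ sequences, $\cU\le I(Q-1)/Q$ and $B=I(Q-1)/2$, so $\Pi\ge Q/2$. Next take $\delta(s)=\min(s,S)/S$ for $s\ge0$. Its increments have norm $S^{-1/2}$, so $\|x^{ii'}\|^2\le(a_i-a_{i'})^2/S$. In any design, therefore,
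\begin{equation}\label{ramp}
\cU(\delta)\le\frac1S\sum_i(a_i-W)^2 .
\end{equation}
In the present design the right side is $I(Q^2-1)/(12S)$, so $\Pi\ge6S/(Q+1)$. Multiplying the two bounds gives $\Pi^2\ge3SQ/(Q+1)\ge2S$. \qed

\subsection{The information of a harmonic design}\label{p_lemmas}

Let $X$ be a random nonnegative integer with $\Pr(X\ge k)=c/(c+k)$, and put $\psi(\omega)=1-|Ee^{\ii\omega X}|^2$. This function is even.

\begin{lemma}\label{lem_psi}
The following hold on $(0,\pi]$, with constants that do not depend on $c>0$.
\begin{enumerate}
\item[(a)] $\psi$ is nondecreasing.
\item[(b)] $\psi(\omega)\ge1-\pi^2/\{(1+c)\omega\}^2$.
\item[(c)] For each $\eps\in(0,1)$ there is $\eta\in(0,1]$ such that $\psi(\omega)\ge(1-\eps)\pi c\omega$ for $\omega\le\eta/(1+c)$.
\item[(d)] $\psi(\omega)\ge\kappa\min(1,c\omega)$ for an absolute constant $\kappa>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
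Write
\[
p_k=\Pr(X=k)=\frac{c}{(c+k)(c+k+1)}=\int_0^1x^k\,c(1-x)x^{c-1}dx,
\]
and let $q_k=\sum_jp_jp_{j+|k|}$. Then $1-\psi(\omega)=\sum_{k\in\mathbb Z}q_ke^{\ii k\omega}$.

(a) The integral formula gives $q_k=\int x^{|k|}d\varrho(x)$ for a positive measure $\varrho$ on $(0,1)$. Hence $1-\psi(\omega)=\int(1-x^2)/(1-2x\cos\omega+x^2)\,d\varrho(x)$, which is nonincreasing.

(b) Since $p_k$ decreases, $|1-e^{\ii\omega}|\,|Ee^{\ii\omega X}|\le2p_0=2/(1+c)$. Now use $|1-e^{\ii\omega}|\ge2\omega/\pi$.

(c) Let $\xi=\eps/6$, $J=\lceil c/\xi\rceil$ and $K=(c+J)/\xi$. For $k\ge K$,
\[
q_k\ge\Pr(X<J)\frac{c}{(c+J+k)^2}\ge\frac{c}{(1+\xi)^3k^2}\ge\frac{(1-\eps/2)c}{k^2}.
\]
We have $\sum_{k\ge1}(1-\cos k\omega)/k^2=\pi\omega/2-\omega^2/4$, and each term of this sum is at most $\omega^2/2$. Therefore
\[
\psi(\omega)=2\sum_{k\ge1}q_k(1-\cos k\omega)\ge(1-\eps/2)\,c\,\{\pi\omega-(K+1)\omega^2\}.
\]
The claim follows because $K+1\le C_\eps(1+c)$.

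(d) Apply (c) with $\eps=1/2$. This covers $\omega\le\eta/(1+c)$. For larger $\omega$, (a) gives $\psi(\omega)\ge\pi\eta c/\{2(1+c)\}\ge(\eta/4)\min(1,c\omega)$.
\end{proof}

For a harmonic design, write $L=cn$ and $\mu=mD/(2T)$. At most $L/k$ wedge clusters have delay $k$ or more. Hence
\begin{equation}\label{moments}
\text{total delay}\le L(1+\log D)+m(S+4D),\qquad\sum_{i\le n}a_i^2\le2LD .
\end{equation}
The next lemma shows that cluster effects, the end of follow-up and the rounding of delays cost almost nothing.

\begin{lemma}\label{lem_key}
For each $\eps\in(0,1)$ there is $M\ge1$ with the following property. Suppose that a harmonic design has
\begin{equation}\label{cond}
n\ge M(1+c),\qquad\mu\ge M(1+L/D).
\end{equation}
Then for every $\delta$ there is a finitely supported $f$, with $f(s)=\delta(s)$ for all $s\le S$, such that
\[
\cR(\delta)\ge\frac{1-\eps}{2\pi}\int_{-\pi}^{\pi}(n\psi+\mu)|\hat f|^2 .
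\]
This holds even if only the time points $1,\dots,T$ are used.
\end{lemma}

\begin{proof}
Use only $t=1,\dots,T$. Let $\cR_w$ be the value of $\cR(\delta)$ for the wedge alone, and let $N^2=\sum_{s=1}^{S+2D}\delta(s)^2$.

\emph{Step 1: the reserve.} For two clusters in different halves of the reserve, $x_t=\pm\delta(t-D)$. This vector has at least $D$ zeros and has norm $N$. By (\ref{pairs}) and (\ref{zeros}), the reserve contributes at least $(m/2)(D/T)N^2$. Thus
\begin{equation}\label{step1}
\cR(\delta)\ge\cR_w+\mu N^2 .
\end{equation}

\emph{Step 2: localization.} Let $\chi(s)$ equal $1$ for $s\le S$ and $0$ for $s\ge S+D$, and be linear in between. Put $f=\chi\delta$ and $u=\chi f$. Both are supported in $[1,S+D]$, and $\|f\|\le N$.

Fix two wedge clusters and abbreviate $s=t-a_i$ and $s'=t-a_{i'}$. Let
\[
z_t=\delta(s)-\delta(s')-\gamma,\qquad y_t=f(s)-f(s'),\qquad\vartheta=|a_i-a_{i'}|N/D,
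\]
where $\gamma$ is the minimizer in (\ref{pairs}). Expanding both sides verifies the identity
\[
\{u(s)-u(s')\}\{\delta(s)-\delta(s')\}=y_t^2-\{\chi(s)-\chi(s')\}^2\delta(s)\delta(s').
\]
We sum it over $t$. Both $s$ and $s'$ run through the whole support of $u$, so $\sum_t\{u(s)-u(s')\}=0$. We may therefore replace $\delta(s)-\delta(s')$ by $z_t$ on the left. Also, $|\chi(s)-\chi(s')|\le|a_i-a_{i'}|/D$, and this difference vanishes unless $s,s'\le S+2D$. So the right side sums to at least $\|y\|^2-\vartheta^2$. Finally,
\[
u(s)-u(s')=\chi(s)y_t+\{\chi(s)-\chi(s')\}f(s')
\]
has norm at most $\|y\|+\vartheta$. We obtain $\|y\|^2-\vartheta^2\le(\|y\|+\vartheta)\|z\|$, that is, $\|y\|\le\|z\|+\vartheta$.

Let $\psi_n(\omega)=1-|n^{-1}\sum_{i\le n}e^{\ii a_i\omega}|^2$. Since $f(t-a_i)=0$ for $t$ outside $[1,T]$, Parseval's identity gives $(2n)^{-1}\sum_{i,i'}\|y\|^2=(2\pi)^{-1}\int n\psi_n|\hat f|^2$. Sum the inequality $\|y\|^2\le(1+\eps)\|z\|^2+(1+1/\eps)\vartheta^2$ over pairs and use (\ref{moments}). The result is
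\begin{equation}\label{step2}
\frac1{2\pi}\int n\psi_n|\hat f|^2\le(1+\eps)\cR_w+(1+1/\eps)\frac{2L}{D}N^2 .
\end{equation}

\emph{Step 3: rounding.} Let $X_n$ be a uniformly chosen wedge delay, and let $0<\omega\le\pi$. For $1\le j\le D$ we have $0\le\Pr(X\ge j)-\Pr(X_n\ge j)\le1/n$. For an integer $k\in[0,D]$,
\[
Ee^{\ii\omega\min(X,k)}=1+\sum_{j=1}^k\Pr(X\ge j)(e^{\ii j\omega}-e^{\ii(j-1)\omega}),
\]
and likewise for $X_n$. The two truncated expectations thus differ by at most $k\omega/n$. Truncation at $k$ changes each expectation by at most $2c/(k+1)$. Hence
\[
n\psi_n(\omega)\ge n\psi(\omega)-2k\omega-8L/(k+1).
\]
Take $k=\min\{D,\lfloor H(c+1/\omega)\rfloor\}$ with $H=16/(\kappa\eps)$. Then
\[
2k\omega\le2H+2H(1+\pi c)\min(1,c\omega),\qquad
\frac{8L}{k+1}\le\frac{8L}{D}+\frac{8n}{H}\min(1,c\omega).
\]
If $M$ is large, the first condition in (\ref{cond}) gives $2H(1+\pi c)+8n/H\le\kappa\eps n$. Lemma \ref{lem_psi}(d) then yields
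\begin{equation}\label{step3}
n\psi_n\ge(1-\eps)n\psi-2H-8L/D .
\end{equation}

\emph{Step 4: conclusion.} By (\ref{step2}), (\ref{step3}) and the second condition in (\ref{cond}), for large $M$,
\[
\frac{1-\eps}{2\pi}\int n\psi|\hat f|^2\le(1+\eps)\cR_w+C_\eps(1+L/D)N^2\le(1+\eps)\cR_w+\eps\mu N^2 .
\]
Add the inequality $(1-\eps)\mu\|f\|^2\le(1-\eps)\mu N^2$ and use (\ref{step1}). This proves the lemma with the factor $(1-\eps)/(1+\eps)$ in place of $1-\eps$. Replacing $\eps$ by $\eps/2$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}\label{p_main}

For the lower bound, apply Lemma \ref{lem_lower} with $d=1$, $h=1$ and $K=\lceil(\log S)^2\rceil$. Then $g\sim(\log S)/\pi$ and $g/K\to0$.

For the upper bound, fix $\eps\in(0,1/5)$ and first suppose that (\ref{cond}) holds and $D\le S$. For $s\le S$, Fourier inversion, the Cauchy--Schwarz inequality and Lemma \ref{lem_key} give
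\[
\delta(s)^2=f(s)^2\le\frac{\cR(\delta)}{1-\eps}\cdot\frac1\pi\int_0^\pi\frac{d\omega}{n\psi+\mu}.
\]
Split the integral at $\omega_1=\eta/(1+c)$ and $\omega_2=\min[\pi,\pi/\{\sqrt\eps(1+c)\}]$. By Lemma \ref{lem_psi}, $n\psi$ is at least $(1-\eps)\pi L\omega$, $(1-\eps)\pi L\omega_1$ and $(1-\eps)n$ on the three pieces, the last of which may be empty. Also $\omega_2/\omega_1\le C_\eps$. Therefore
\begin{equation}\label{split}
\frac1\pi\int_0^{\omega_1}\le\frac{\log(1+\pi L/\mu)}{(1-\eps)\pi^2L},\qquad
\frac1\pi\int_{\omega_1}^{\omega_2}\le\frac{C_\eps}{L},\qquad
\frac1\pi\int_{\omega_2}^{\pi}\le\frac1{(1-\eps)n}.
\end{equation}
Condition (\ref{cond}) implies $L/\mu\le\min(L,D)\le\min(L,S)$. Thus
\begin{equation}\label{varbound}
\max_{s\le S}\Var\{\hat\delta(s)\}\le\frac{\sigma^2}{(1-\eps)^2}\Big[\frac1n+\frac{\log\{1+\pi\min(L,S)\}+C_\eps}{\pi^2L}\Big].
\end{equation}

Now choose
\begin{equation}\label{params}
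D=\lceil\eps S\rceil,\quad m=\lceil\eps\min(I,B/S)\rceil,\quad
L=\min\Big\{\frac{(1-2\eps)B}{\log S},\ I\sqrt{\min(I,S)}\Big\},\quad c=\frac Ln .
\end{equation}
Eventually $1+\log D\le\log S$ and $m(S+4D)\le2\eps B$, so the total delay is at most $B$ by (\ref{moments}).

We check (\ref{cond}). First, $n\ge(1-2\eps)I-2$ and $L\le I^{3/2}$, so $(1+c)/n\to0$. Second, $T\le4S$ gives $\mu\ge\eps m/8\to\infty$, and
\[
\frac{L}{D\mu}\le\frac{8L}{\eps^3\min(IS,B)}\le\frac8{\eps^3}\max\Big(\frac1{\sqrt S},\frac1{\log S}\Big)\to0 .
\]
So (\ref{varbound}) eventually applies.

If $L$ takes its first value in (\ref{params}), the second term in the brackets of (\ref{varbound}) is at most $\{1+o(1)\}(\log S)^2/\{(1-2\eps)\pi^2B\}$. If it takes its second value, put $J=\min(I,S)$. Then $\min(L,S)\le J^{3/2}$, and the term is $O\{\log J/(I\sqrt J)\}=o(1/I)$. In both cases the variance is at most
\[
\frac{1+o(1)}{(1-\eps)^2(1-2\eps)}\,\sigma^2\Big\{\frac1I+\frac{(\log S)^2}{\pi^2B}\Big\},
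\]
and $T\le(1+3\eps)S+3$. Letting $\eps$ tend to zero sufficiently slowly proves the theorem. None of the bounds involves $\tau^2$. \qed

\subsection{Proof of Theorem \ref{thm_univ}}\label{p_univ}

(a) It suffices to take $\eps<1/4$ and prove the claim with $4\eps$ in place of $\eps$. Let
\[
D=\lceil\eps S\rceil,\qquad c=C_1W,\qquad m=\lceil C_2IW/S\rceil,
\]
where $C_1=2\pi/(\kappa\sqrt\eps)$ and $C_2=8M(1+C_1/\eps)/\eps$. Since $\mu\ge\eps m/8$ and $IW\ge S$, the second condition in (\ref{cond}) holds. If $C$ is large, then $m\le\eps I$, the first condition holds, and $T\le(1+4\eps)S$. By (\ref{moments}), the mean delay is at most $CW\log S$.

If $c\omega\ge\pi/\sqrt\eps$, Lemma \ref{lem_psi}(b) gives $\psi(\omega)\ge1-\eps$. Otherwise Lemma \ref{lem_psi}(d) gives $\psi(\omega)\ge\kappa\sqrt\eps\,c\omega/\pi=2W\omega$. So $\psi(\omega)\ge(1-\eps)\min(1,2W|\omega|)$ on $[-\pi,\pi]$.

Let a competing design have delays $a_i'$, and put $\psi'(\omega)=1-|I^{-1}\sum_ie^{\ii a_i'\omega}|^2$. Then $\psi'\le1$ and $\psi'\le I^{-1}\sum_i|e^{\ii a_i'\omega}-1|^2\le2W|\omega|$. The competitor observes only exposure times up to $S$, where $\delta$ equals the function $f$ of Lemma \ref{lem_key}. By (\ref{pairs}) and Parseval's identity,
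\[
\cI'(\delta)\le\frac{I}{2\pi}\int\min(1,2W|\omega|)\,|\hat f|^2 .
\]
Lemma \ref{lem_key} now gives $\cI(\delta)\ge(1-\eps)^2(1-2\eps)\cI'(\delta)\ge(1-4\eps)\cI'(\delta)$.

(b) Take $\tau=0$, and let $k$ be a power of two in $[2(1+W),S/4]$. Let $\delta(s)=\sin(\pi s/k)$ for $0\le s\le S':=k\lfloor S/k\rfloor$, and let $\delta=0$ elsewhere. Then
\[
\sum_{k<t\le S'}\{\delta(t)-\delta(t-k)\}^2=2(S'-k)\ge S .
\]
Consider the competitor with follow-up $S$ that gives delay $k$ to $\lfloor IW/k\rfloor$ clusters and delay $0$ to the rest. That number lies between $IW/(2k)$ and $I/2$, so $\cI'(\delta)\ge IWS/(4k)$.

In any design, taking $\beta=\delta$ in (\ref{info}) gives $\cI(\delta)\le\pi^2S\sum_i\min(1,a_i/k)^2$, because $\|\delta\|^2\le S$ and the increments of $\delta$ have squared norm at most $\pi^2S/k^2$. A universal design therefore satisfies
\[
\sum_ik\min(1,a_i/k)^2\ge(1-\eps)IW/(4\pi^2).
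\]
Summed over all powers of two, the left side is at most $4\sum_ia_i$. If $C\ge256$, at least $\frac12\log_2\{S/(1+W)\}$ values of $k$ are admissible, and the claim follows. \qed

\subsection{Proof of Theorem \ref{thm_serial}}\label{p_serial}

Fix $\eps\in(0,1/5)$. By the Weierstrass and Fej\'er--Riesz theorems, a continuous, positive, even function on the circle can be approximated uniformly by the squared modulus of a real polynomial with no zero in the closed unit disc. Choose such polynomials $h$ and $w$ with
\[
(1-\eps)\Phi\le|h|^2\le\Phi,\qquad(1-\eps)/\Phi\le|w|^2\le1/\Phi .
\]

\emph{Lower bound.} Take data from (\ref{model}) with independent errors of variance $1$, $\tau=0$, effect curve $\delta_0$, and $\deg h$ additional baseline time points. Filter the series of each cluster by $h$. Then add a cluster effect and an independent Gaussian process with spectral density $\Phi-|h|^2$. The result follows the serially correlated model with effect curve $h*\delta_0$. The filter uses only present and past values, so this construction also reproduces any adaptive design.

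An estimator of $\delta(S)$ therefore yields an estimator of $\sum_jh_j\delta_0(S-j)$ with the same risk. Apply Lemma \ref{lem_lower} with $d=1+\deg h$ and $K=\lceil(\log S)^2\rceil$. Since $\|h\|^2\ge(1-\eps)\sigma^2$ and $h(1)^2\ge(1-\eps)\Phi(0)$, this gives the lower bound up to the factor $1-\eps$.

\emph{Upper bound.} Use the design (\ref{params}) with $r\ge\deg w$, and filter the series of each cluster by $w$. At times $1,\dots,T$, the filtered data have the mean structure of (\ref{model}) with effect curve $\delta_1=w*\delta$. Their errors have spectral density at most $1$, and hence covariance matrix at most the identity. The fixed cluster effects estimator of a linear estimand $\ell(\delta_1)$ thus has variance at most $\sup\ell(\delta_1)^2/\cR(\delta_1)$.

Let $f$ be given by Lemma \ref{lem_key} for $\delta_1$. Since $1/w$ is a power series converging on the closed disc, $\delta(s)=(w^{-1}*f)(s)$ for $s\le S$. By the Cauchy--Schwarz inequality, the variance for $\delta(s)$ is at most
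\[
\frac{1}{(1-\eps)\pi}\int_0^\pi\frac{d\omega}{|w|^2(n\psi+\mu)}\le\frac{1}{(1-\eps)^2\pi}\int_0^\pi\frac{\Phi(\omega)\,d\omega}{n\psi+\mu}.
\]
Decrease $\eta$ so that $\Phi\le(1+\eps)\Phi(0)$ on $[0,\eta]$, and split the integral as in (\ref{split}), with constants now allowed to depend on $\Phi$. The first bound there is multiplied by $(1+\eps)\Phi(0)$, the second remains $O(1/L)$, and the third becomes $\sigma^2/\{(1-\eps)n\}$. The rest of Appendix \ref{p_main} applies unchanged, with $\eps\to0$ slowly enough that $\deg w\le r$. By the Gauss--Markov theorem, weighted least squares is at least as precise. \qed

\end{document}
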